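# A Sharp Limit on Sparse Flexibility with Heterogeneous Servers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Servers are cross-trained before demands and server speeds are known. We determine how much of the capacity of full flexibility a linear number of skills can guarantee when the servers are heterogeneous. Suppose that the service rates are within a factor $H>1$ of product form, that each demand may vary by a factor $R$, and that each server's speed may vary by a factor $S$, where $V=RS>1$. A structure is compared with full flexibility in every such environment. In the worst case over systems, the limit is

$$\rho=\left(\frac{\sqrt H+\sqrt V}{1+\sqrt{HV}}\right)^2 .$$

For fixed $H,R,S$ and $\varepsilon>0$, we construct arbitrarily large systems with $K$ servers and $K$ classes in which a guarantee above $\rho+\varepsilon$ requires $K^{1+\Omega(1/\log\log K)}$ skills. Conversely, every system of heterogeneity at most $H$ has a capacity effective structure with linearly many skills that guarantees $(1-\varepsilon)\rho$. This guarantee comes from an expander together with the support of one $\alpha$-fair allocation, for an explicit exponent $\alpha$. No other exponent in $(0,\infty]$ can replace $\alpha$ in this two-part design. In particular, the allocation that maximizes nominal capacity cannot.

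## 1 Introduction

This paper concerns how well a small set of skills can protect a queueing network against changes in its environment. Andradóttir, Ayhan, and Down [2] call a flexibility structure *capacity effective* if it has the capacity of full flexibility and the whole network is its only bottleneck. The second property allows some capacity to be moved between any two classes. They give conditions under which chains and targeted structures have both properties, and their model allows a service rate to depend on both the server and the class.

As noted in [2], these properties provide the benefits of full flexibility only to first order. They do not say how much capacity survives a change of fixed size. One might hope that a few more skills per server would keep a structure close to full flexibility over a whole range of environments. We show that this fails for heterogeneous servers, and we find exactly how far the guarantee can be raised.

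The hope is justified when the capacity of a server does not depend on the class it serves. Following the work of Jordan and Graves [14] on chaining, Chou et al. [9] obtained worst-case guarantees from expanders. Chen et al. [6, 7] found designs whose size is of optimal order under random demand, and Tsitsiklis and Xu [19] showed that expanders have large capacity regions in queueing systems. Li et al. [17] recently identified the asymptotically optimal degree for balanced systems. In these models, with bounded fluctuations, any fixed fraction below one of the benchmark is available with linearly many skills. Chou, Chua, and Teo [8] study chains when secondary production is less efficient. We do not know of an earlier tight worst-case ratio for general rates of bounded heterogeneity.

The closest lower bounds concern graph sparsification. Goel et al. [11] relate matching covers to Ruzsa–Szemerédi graphs. Konrad and Rosén [16], Assadi et al. [3], and Hoppenworth et al. [12] study subgraphs that preserve the optimal load for every set of clients. In our terms, their rates and demands are zero or one, so that $H$ and $R$ are infinite. The best approximation factor of a near-linear subgraph then grows with the number $n$ of clients, and is only known to lie between $n^{1/4-o(1)}$ and $n^{1/3-\Omega(1)}$. For finite $H$, $R$, and $S$, we obtain the optimal constant in closed form.

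Several of our tools are borrowed. The lower bound uses nearly orthogonal directions in the manner of Fischer et al. [10] and [11]; see also the extended Ruzsa–Szemerédi graphs of Assadi et al. [4]. Evenly balanced assignments serve as sparse skeletons in [11, 16], and the $\alpha$-fair allocations are those of Mo and Walrand [18]. The number $\rho$ is the constant in Karamata's inequality [15] comparing $\int fg$ with $\int f\int g$. Our contribution is to show that this number is the limit of sparse flexibility, and that one particular fair allocation reaches it.

Section 2 summarizes the results, and Section 3 defines the model. Section 4 gives the lower bound on the number of skills, and Section 5 gives the matching design. Section 6 treats chains, other allocations, and denser structures. Section 7 concludes. The proofs are in the appendices.

## 2 Overview of Results

Consider $K$ demands in parallel and $M$ servers. Each server has an overall speed and each demand has a difficulty. Beyond these effects, a server may be up to $H$ times better at one task than at another. After training is complete, the demands and speeds change, with combined range $V$. Servers can then be reassigned, but only to tasks they have learned. The *guarantee* of a structure is the smallest fraction of fully flexible capacity that it retains.

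A capacity effective structure always guarantees $1/V$, and a long chain may do essentially no better. With a large enough constant number of skills per node, the guarantee can be brought arbitrarily close to $\rho$. In the worst case it cannot be brought higher, even with polylogarithmically many skills per node. The unavoidable loss is

$$1-\rho=\frac{(H-1)(V-1)}{(1+\sqrt{HV})^2},$$

so it arises only when heterogeneity and uncertainty are both present.

The design that approaches $\rho$ begins with an $\alpha$-fair allocation of the servers, where

$$\alpha=\frac{\sqrt H-1/\sqrt H}{\sqrt V-1/\sqrt V}.$$

As uncertainty vanishes, $\alpha\to\infty$, which corresponds to the allocation linear program (LP) of [1, 2]. When $H=V$, the rule is proportional fairness. Table 1 gives some values.

| $H$ | $V$ | Ensured by capacity effectiveness | Limit $\rho$ | Exponent $\alpha$ |
|---|---|---|---|---|
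| 1.5 | 1.5 | 0.667 | 0.960 | 1 |
| 2 | 2 | 0.500 | 0.889 | 1 |
| 2 | 4 | 0.250 | 0.795 | 0.47 |
| 4 | 2 | 0.500 | 0.795 | 2.12 |
| 4 | 4 | 0.250 | 0.640 | 1 |

*Table 1: Worst-case fractions of fully flexible capacity*

## 3 Queueing Model

We use the network model of [2], with $M$ servers and $K$ classes. The topology enters only through the total nominal arrival rate $\tilde\lambda_k>0$ at each class $k$. If trained for class $k$, server $j$ works there at nominal rate $\mu_{j,k}$. A *structure* $F$ is a set of pairs $(j,k)$, called skills.

Fix $R,S\ge1$ and let $V=RS$. An *environment* is a pair $(x,u)\in[1,R]^K\times[1,S]^M$. It multiplies the demand at class $k$ by $x_k$ and the rates of server $j$ by $u_j$. The nominal environment has all entries equal to one. Multiplying either vector by a constant affects none of our comparisons, so the ranges could equally be centered at one.

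An *allocation* is an array $\delta\ge0$ with $\sum_k\delta_{j,k}\le1$ for all $j$. For a nonempty set $\Gamma$ of classes, let $\gamma_F(x,u;\Gamma)$ be the largest $\gamma$ for which some allocation supported on $F$ satisfies

$$s_k:=\sum_j\delta_{j,k}u_j\mu_{j,k}\ \ge\ \gamma x_k\tilde\lambda_k,\qquad k\in\Gamma.\tag{1}$$

We call $s_k$ the *supply* to class $k$. We omit $\Gamma$ when it contains all classes, and write $\bar\gamma(x,u)$ for the value under full flexibility. Proposition 1 of [2] shows that demands scaled by less than $\gamma_F(x,u)$ can be stabilized, while demands scaled by more cannot. All of our results are statements about this LP.

For prices $p\ge0$, let $q_j(p)=\max\{p_k\mu_{j,k}:(j,k)\in F\}$, with an empty maximum equal to zero. LP duality gives

$$\gamma_F(x,u;\Gamma)=\min_p\frac{\sum_ju_jq_j(p)}{\sum_kp_kx_k\tilde\lambda_k},\tag{2}$$

where $p$ ranges over the nonzero nonnegative vectors supported in $\Gamma$.

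A system has *heterogeneity at most $H$* if there are positive numbers $\beta_j$ and $\mu_k$ with

$$\beta_j\mu_k\le\mu_{j,k}\le H\beta_j\mu_k\qquad\text{for all }j,k.\tag{3}$$

The case $H=1$ is that of the generalists in [2]. After dividing the $k$th constraint in (1) by $\mu_k$, we may assume that $\beta_j\le\mu_{j,k}\le H\beta_j$, with the *load* $w_k=\tilde\lambda_k/\mu_k$ in place of $\tilde\lambda_k$. We do so from now on, and we assume that $H>1$ and $V>1$.

The two design conditions of [2], stated for an environment $(x,u)$, are

$$\gamma_F(x,u)=\bar\gamma(x,u)\tag{4}$$

and

$$\gamma_F(x,u;\Gamma)>\gamma_F(x,u)\quad\text{for all nonempty }\Gamma\subsetneq\{1,\dots,K\}.\tag{5}$$

A structure is capacity effective if both hold in the nominal environment. Its *guarantee* is

$$g(F)=\inf_{(x,u)}\frac{\gamma_F(x,u)}{\bar\gamma(x,u)}.$$

Neither $g(F)$ nor conditions (4) and (5) change if all rates, or all loads, are multiplied by a constant.

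## 4 Bounding the Guarantee of Sparse Structures

Our first result limits every sparse structure, however it is chosen. The systems involved have equal loads and only two service rates. They contain many possible demand surges, each of which can be met entirely at the fast rate. However, the fast skills that meet one surge bring almost no outside capacity to any other surge. A sparse structure must therefore meet most surges at the slow rate.

**Theorem 1** *Fix $0<\varepsilon<1$ and let $c=\varepsilon^2/(80H^2S^2)$. For infinitely many $K$, there is a system with $M=K$, $w_k=1$, and $\mu_{j,k}\in\{1,H\}$ for all $j,k$, together with a finite list of environments, that has the following property. For every structure $F$ with*

$$|F|\le K^{1+c/\ln\ln K},$$

*the average of $\gamma_F(x,u)/\bar\gamma(x,u)$ over the list is at most $\rho+\varepsilon$. In particular, $g(F)\le\rho+\varepsilon$.*

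The list does not depend on $F$. Thus the bound also applies to a designer who knows the distribution of the environment and maximizes the expected ratio. The theorem includes the case $S=1$, in which only demands change.

## 5 Approaching the Bound

We now show that the constant in Theorem 1 is the correct one. In this section, $0<\varepsilon<1/2$ and $\theta=\varepsilon/(HV)$, and we scale the system so that $\sum_j\beta_j=\sum_kw_k=1$. We write $\beta(J)$ and $w(\Gamma)$ for sums over sets, and $N_F(\cdot)$ for neighborhoods in the bipartite graph $F$.

The first part of the design is a reserve of skills that can carry spare capacity to any class. It is a weighted expander, obtained by the usual probabilistic method.

**Lemma 1** *There is a structure $E$, depending only on $\beta$, $w$, and $\theta$, with $|E|\le144(K+M)\theta^{-1}\ln(2e/\theta)$, such that all sets $\Gamma$ of classes and $J$ of servers satisfy*

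$$\beta(N_E(\Gamma))\ge\min\{w(\Gamma)/\theta,\,1-\theta\},\qquad w(N_E(J))\ge\min\{\beta(J)/\theta,\,1-\theta\}.\tag{6}$$

The skills in $E$ may all be slow, so moving capacity through them can lose a factor $H$. The next lemma shows that little else is lost.

**Lemma 2** *Fix an environment, let $0\le\gamma\le\bar\gamma(x,u)$, and put $d_k=\gamma x_kw_k$. Suppose that an allocation supported on $F$ has supplies satisfying*

$$H\sum_k(d_k-s_k)^+\le\sum_k(s_k-d_k)^+.\tag{7}$$

*Then $\gamma_{F\cup E}(x,u)\ge(1-\varepsilon)\gamma$.*

The second part of the design is a single allocation that satisfies (7), with $\gamma=\rho\bar\gamma(x,u)$, in all environments at once. For $0<\alpha'<\infty$, call an allocation *$\alpha'$-fair* if it maximizes

$$\sum_kw_k\frac{z_k^{1-\alpha'}}{1-\alpha'},\qquad\text{where }z_k=\frac1{w_k}\sum_j\delta_{j,k}\mu_{j,k},\tag{8}$$

over all allocations. When $\alpha'=1$, the fraction is replaced by $\ln z_k$. An *$\infty$-fair* allocation maximizes $\min_kz_k$, and so solves the nominal allocation LP under full flexibility.

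The allocations that yield a given vector $z$ form a polytope with $K+M$ constraints besides nonnegativity. Taking a vertex, we obtain an $\alpha'$-fair allocation with at most $K+M$ positive entries. Let $F_{\alpha'}$ be its support.

The exponent $\alpha$ of Section 2 is chosen for the following inequality. Its left side measures one class's contribution to (7). Its right side, summed over classes, is controlled by the optimality conditions for (8).

**Lemma 3** *There is $\kappa>0$, depending only on $H$ and $V$, such that for all $y\in[1,V]$ and $z>0$,*

$$H(\rho y-z)^+-(z-\rho y)^+\le\kappa z^{-\alpha}(y-z).\tag{9}$$

**Theorem 2** *Consider any system with heterogeneity at most $H$, and let $F=F_\alpha\cup E\cup F_\infty$. Then*

*(i) $|F|\le145\,(K+M)\,\dfrac{HV}{\varepsilon}\ln\dfrac{2eHV}{\varepsilon}$;*

*(ii) $g(F)\ge g(F_\alpha\cup E)\ge(1-\varepsilon)\rho$;*

*(iii) $F$ satisfies (4) in the nominal environment and (5) in every environment.*

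No relation between $K$ and $M$ is needed, and the speeds $\beta_j$ and loads $w_k$ may be arbitrarily unequal.

To combine the two theorems, let $g^*(d)$ be the infimum, over systems with heterogeneity at most $H$, of the best guarantee available with at most $d(K+M)$ skills.

**Corollary 1** *For fixed $H,R,S$, we have $g^*(d)\le\rho$ for every $d$, and $g^*(d)\ge\rho-O(\ln d/d)$ as $d\to\infty$.*

**Proof.** For each $\varepsilon$, Theorem 1 applies to structures with $2dK$ skills once $K$ is large. For the second claim, apply Theorem 2 with $\varepsilon$ equal to a sufficiently large constant times $\ln d/d$. ◇

## 6 Comparing Flexibility Structures

### 6.1 Capacity Effective Structures and Chains

We first record what conditions (4) and (5) provide on their own.

**Proposition 1** *(i) If $F$ satisfies (4) in the nominal environment, then $g(F)\ge1/V$.*

*(ii) Let $K=M$ and $\mu_{j,k}=w_k=1$ for all $j,k$. The guarantee of the 2-chain, in which server $j$ is trained for classes $j$ and $j+1$ modulo $K$, tends to $1/V$ as $K\to\infty$.*

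This chain is capacity effective by Corollary 2 of [2]. Hence $1/V$ is exactly the worst-case guarantee of capacity effectiveness. Theorems 1 and 2 show that linear-size designs can raise it toward $\rho$, and no further.

### 6.2 Other Allocations

A natural way to combine [2] with the expander literature is to add a reserve such as $E$ to the support of the nominal LP solution. This does not reach $\rho$. In fact, if the reserve is chosen from the speeds and loads alone, then $\alpha$ is the only positive exponent that does.

**Proposition 2** *Let $\alpha'\in(0,\infty]$ with $\alpha'\ne\alpha$. There are $\xi>0$ and, for each $n$, speeds and loads with $K=M=3n$, such that the following holds. Given any structures $E_n$ with $|E_n|=o(n^2)$, for all large $n$ there are rates $\mu_{j,k}\in[\beta_j,H\beta_j]$ for which the $\alpha'$-fair allocation is unique and*

$$g(F_{\alpha'}\cup E_n)\le\rho-\xi .$$

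### 6.3 Denser Structures

Finally, we consider how much the number of skills in Theorem 1 could be increased. Let $\mathrm{ORS}(n,r)$ be the largest number of edge-disjoint matchings $\mathcal M_1,\dots,\mathcal M_t$ on $n$ vertices, each with $\lceil r\rceil$ edges, such that every $\mathcal M_i$ is an induced matching in $\mathcal M_1\cup\dots\cup\mathcal M_i$. These are the ordered Ruzsa–Szemerédi graphs of Behnezhad and Ghafari [5]. Their Theorem 2 implies that $\mathrm{ORS}(n,cn)=o(n)$ for each fixed $c>0$. The following is an analogue, for our model, of the bound on matching covers in [11].

**Proposition 3** *For $0<\varepsilon<1/2$, there are $c',C>0$, depending only on $H,V,\varepsilon$, with the following property. Every system with $K=M$, $w_k=1$, and $1\le\mu_{j,k}\le H$ for all $j,k$ has a structure $F$ with $g(F)\ge(1-\varepsilon)^2$ and*

$$|F|\le CK\bigl(1+\mathrm{ORS}(2K,c'K)\bigr)=o(K^2).$$

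Thus the bound in Theorem 1 cannot be made quadratic. Raising it to $K^{1+\Omega(1)}$ would yield ordered Ruzsa–Szemerédi graphs with polynomially many matchings of linear size.

## 7 Concluding Remarks

We have found the worst-case fraction of fully flexible capacity that linear-size structures can approach under bounded heterogeneity and bounded changes in demands and speeds. Three design lessons follow.

1. Making the whole network the bottleneck ensures that capacity can be moved, but heterogeneous servers lose some of it in the move. In the worst case, linearly many skills cannot reduce the resulting loss below $1-\rho$.
2. A structure can approach this limit while remaining capacity effective, so no nominal capacity need be given up.
3. The allocation on which training is based should reflect the uncertainty. As $V$ grows, $\alpha$ falls, and the allocation puts less weight on matching the forecast and more on using servers where they are fast.

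These conclusions have limits. The systems in Theorem 1 are very large and their environments are correlated across classes, so the theorem does not address independent fluctuations. The constants in Theorem 2 are not optimized, and its bound on $|F|$ is informative only for large systems. We have not treated separate changes to each rate $\mu_{j,k}$, nor the finer performance comparisons studied by Iravani et al. [13]. We also leave open whether $g^*(d)=\rho$ for some finite $d$, and the exact number of skills needed above $\rho$.

## A Proofs for Section 4

### A.1 Proof of Theorem 1

*Parameters.* For $0<a<1$, let

$$\psi(a)=\frac{\bigl(aH+(1-a)S\bigr)(aR+1-a)}{(aHR+1-a)\bigl(a+(1-a)S\bigr)}.$$

Substituting $a/(1-a)=Sy$ gives

$$\psi(a)=\frac{(1+Hy)(1+Vy)}{(1+HVy)(1+y)},$$

which equals $\rho$ at $y=1/\sqrt{HV}$. Fix a rational $a=m/\ell\in(0,1)$ with $\psi(a)\le\rho+\varepsilon/4$, and let $\eta=\varepsilon/(4HS)$.

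Let $n\ge2$ and $T=\lfloor e^{\eta^2n/4}\rfloor$. By Hoeffding's inequality, two independent uniform vectors in $\{-1,1\}^n$ have inner product larger than $\eta n$ in absolute value with probability at most $2e^{-\eta^2n/2}$. Since $T(T-1)e^{-\eta^2n/2}<1$, there are $\chi_1,\dots,\chi_T\in\{-1,1\}^n$ with

$$|\langle\chi_t,\chi_{t'}\rangle|\le\eta n\qquad\text{for }t\ne t'.\tag{10}$$

*The system.* Let $P=\ell n$. Index both the servers and the classes by $\mathbb Z_P^n$, so that $K=P^n$. Define

$$G_t=\{(j,\,j+i\chi_t):j\in\mathbb Z_P^n,\ 1\le i\le\ell-1\}.$$

These sets are pairwise disjoint. Indeed, $P\ge2\ell$, so a congruence $i\chi_t\equiv i'\chi_{t'}$ with $1\le i,i'<\ell$ is an equality of integer vectors. It forces $i=i'$ and then $t=t'$.

Call the pairs $(j,j)$ and the pairs in $\bigcup_tG_t$ *fast*. Fast pairs have rate $H$, all other pairs have rate one, and all loads are one.

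*The environments.* Let $\phi_t(j)=\langle\chi_t,j\rangle\bmod P$, and let

$$\Gamma_t=\{j:\phi_t(j)\in\{0,\dots,mn-1\}\}.$$

The map $\phi_t$ is a homomorphism onto $\mathbb Z_P$. Each residue therefore has $K/P$ preimages, and $|\Gamma_t|=aK$. In environment $t$, set $x_k=R$ and $u_j=1$ for indices in $\Gamma_t$, and set $x_k=1$ and $u_j=S$ for all other indices.

*Capacity under full flexibility.* We claim that in each of these environments,

$$\bar\gamma\ge\gamma_0:=H\,\frac{a+(1-a)S}{aR+1-a}.\tag{11}$$

Since $\phi_t(j\pm i\chi_t)=\phi_t(j)\pm in$, exactly $m$ of the $\ell$ points $j+i\chi_t$, $0\le i<\ell$, lie in $\Gamma_t$. The same holds for the points $j-i\chi_t$. Thus $G_t$ joins each server outside $\Gamma_t$ to $m$ classes in $\Gamma_t$, and each class in $\Gamma_t$ to $\ell-m$ servers outside $\Gamma_t$.

Let each server $j\in\Gamma_t$ work only at class $j$. Let each other server $j$ spend the fraction $\gamma_0/(HS)\le1$ of its time at class $j$, and divide the remainder equally among its $m$ neighbors in $\Gamma_t$ under $G_t$. A class outside $\Gamma_t$ receives $\gamma_0$. A class in $\Gamma_t$ receives

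$$H+\frac{1-a}{a}(HS-\gamma_0)=R\gamma_0 .$$

This proves (11).

*Capacity under $F$.* Let $b_t$ be the number of servers outside $\Gamma_t$ that have a fast skill in $F$ at a class in $\Gamma_t$. Such a skill $(j,k)$ belongs to some $G_{t'}$.

If $t'\ne t$, then (10) shows that $\phi_t(j)$ is within cyclic distance $\ell\eta n=\eta P$ of $\phi_t(k)$. At most $2\eta P$ residues outside $\{0,\dots,mn-1\}$ are this close to that interval, and they account for at most $2\eta K$ servers. The skills with $t'=t$ account for at most $|F\cap G_t|$ servers. Hence

$$b_t\le2\eta K+|F\cap G_t|.\tag{12}$$

Take $p_k=H$ on $\Gamma_t$ and $p_k=1$ elsewhere. Then $q_j(p)\le H^2$ for every server, and $q_j(p)\le H$ unless server $j$ has a fast skill in $\Gamma_t$. By (2),

$$\gamma_F\le\frac{aH^2+(1-a)SH+SH^2b_t/K}{aHR+1-a}.$$

Divide by (11), and note that $aR+1-a\le(aHR+1-a)(a+(1-a)S)$. We obtain, in environment $t$,

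$$\frac{\gamma_F}{\bar\gamma}\le\psi(a)+HS\,\frac{b_t}{K}.$$

By (12) and the disjointness of the $G_t$, the average over $t$ is at most

$$\psi(a)+HS\left(2\eta+\frac{|F|}{TK}\right).$$

This is at most $\rho+\varepsilon$ whenever $|F|\le\eta TK$.

Finally, for large $n$ we have $\ln K=n\ln(\ell n)\ge\ell n$, and hence $n\ge\ln K/\ln\ln K$. Also $\eta T\ge e^{\eta^2n/5}$ for large $n$. Since $\eta^2/5=c$, it follows that $\eta TK\ge K^{1+c/\ln\ln K}$. ◇

## B Proofs for Section 5

### B.1 Proof of Lemma 1

Let $n=K+M$, $\Lambda=\ln(2e/\theta)>2$, and $D=\lceil8\Lambda/\theta\rceil\le9\Lambda/\theta$. We obtain the first inequality in (6) with at most $8nD$ skills. Exchanging the roles of servers and classes gives the second, and $E$ is the union of the two structures.

Give class $k$ a total of $\lceil nw_k\rceil$ tokens, so that there are at most $2n$ tokens. Partition $[0,1)$ into half-open intervals of lengths $\beta_j$, one for each server. Partition it also into $n$ half-open cells of length $1/n$. Each token picks $D$ cells, independently and uniformly with replacement. Train server $j$ for class $k$ if a token of $k$ picks a cell that meets the interval of $j$.

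There are at most $M+n\le2n$ intersecting pairs of an interval and a cell, so a random cell meets at most two intervals on average. The expected number of skills is therefore at most $4nD$. With probability at least $1/2$, it is at most $8nD$.

Suppose that a set $\Gamma$ violates the first inequality in (6), and that its tokens pick $m\ge1$ distinct cells. Since $\beta(N(\Gamma))\ge m/n$, we have $m<(1-\theta)n$, and $\Gamma$ has more than $\theta m$ tokens. Thus some $s=\lfloor\theta m\rfloor+1$ tokens make all their picks within some $m$ cells. Put $L=\ln(n/m)\ge\theta$. For a given $m$, this event has probability at most

$$\binom{2n}{s}\binom nm e^{-sDL}.\tag{13}$$

Because $s>\theta m$,

$$\ln\binom{2n}s\le s\ln\frac{2en}{s}\le s(L+\Lambda)\le\frac{2sL\Lambda}{\theta}.$$

Also,

$$\ln\binom nm\le mL+(n-m)\ln\frac n{n-m}.$$

If $m\le n/2$, the last term is at most $m\le2mL$. If $m>n/2$, then $n-m\le nL\le2mL$ and $n/(n-m)<1/\theta$, so the last term is at most $2mL\Lambda$. In both cases, $\ln\binom nm\le3mL\Lambda\le3sL\Lambda/\theta$.

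Hence (13) is at most $e^{-3sL\Lambda/\theta}\le e^{-3\Lambda mL}$. Moreover, $mL\ge m(n-m)/n\ge\frac12\min\{m,n-m\}$. The sum of (13) over $m$ is therefore at most $2\sum_{i\ge1}e^{-3i}<1/2$, and some outcome has both required properties. ◇

### B.2 Proof of Lemma 2

Summing (1) over all classes shows that $\bar\gamma(x,u)\le HS$. Thus $d_k\le HVw_k$.

Let $t_k=\min\{1,d_k/s_k\}$, with $t_k=1$ if $s_k=0$. Replace $\delta_{j,k}$ by $(1-\varepsilon)t_k\delta_{j,k}$. Class $k$ now receives $(1-\varepsilon)\min\{s_k,d_k\}$, and needs a further

$$r_k=(1-\varepsilon)(d_k-s_k)^+\le HVw_k$$

to reach $(1-\varepsilon)d_k$.

The idle fraction of server $j$ is at least $\varepsilon+(1-\varepsilon)\sum_k(1-t_k)\delta_{j,k}$. Let $b_j$ be $u_j\beta_j$ times its idle fraction. The server can supply a total of $b_j$, divided in any way among the classes for which it is trained. We have $\varepsilon\beta_j\le b_j\le S\beta_j$. Using $\beta_j\ge\mu_{j,k}/H$ and then (7),

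$$\sum_jb_j\ge\varepsilon+\frac{1-\varepsilon}H\sum_k(s_k-d_k)^+\ge\varepsilon+\sum_kr_k.$$

By the max-flow min-cut theorem, the amounts $r_k$ can be supplied through $E$ provided that $r(\Gamma)\le b(N_E(\Gamma))$ for every $\Gamma$. By (6), there are two cases. If $\beta(N_E(\Gamma))\ge w(\Gamma)/\theta$, then

$$b(N_E(\Gamma))\ge\varepsilon w(\Gamma)/\theta=HVw(\Gamma)\ge r(\Gamma).$$

If $\beta(N_E(\Gamma))\ge1-\theta$, then, since $S\theta\le\varepsilon$,

$$b(N_E(\Gamma))\ge\sum_jb_j-S\theta\ge\sum_kr_k\ge r(\Gamma).\qquad◇$$

### B.3 Proof of Lemma 3

Recall that $0<\rho<1$, and define

$$A(z)=H\,\frac{\rho V-z}{V-z}\quad(0<z<\rho V),\qquad B(z)=\frac{z-\rho}{z-1}\quad(z>1).$$

We first find $\kappa$ such that, on the respective domains,

$$A(z)\le\kappa z^{-\alpha}\qquad\text{and}\qquad\kappa z^{-\alpha}\le B(z).\tag{14}$$

The expansions

$$\ln A(z)=\ln(H\rho)-\sum_{i\ge1}\frac{\rho^{-i}-1}{i}\left(\frac zV\right)^i,\qquad\ln B(z)=\sum_{i\ge1}\frac{1-\rho^i}{i}\,z^{-i}$$

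show that $\ln A$ is concave and $\ln B$ is convex as functions of $\ln z$. It therefore suffices to find a common tangent of slope $-\alpha$.

Put $h=\sqrt H$, $v=\sqrt V$, $\sigma=\sqrt\rho=(h+v)/(1+hv)$, and $z_*=\sigma v$. Then

$$\tau:=z_*-1=\frac{V-1}{1+hv}>0,\qquad v-\sigma=h\tau .$$

In particular, $1<z_*<z_*^2=\rho V$. Moreover,

$$z_*-\rho=\sigma h\tau,\qquad V-z_*=vh\tau,\qquad\rho V-z_*=\sigma v\tau .$$

It follows that

$$A(z_*)=B(z_*)=\sigma h.\tag{15}$$

Next, $\sigma h-1=(H-1)/(1+hv)$ and $h-\sigma=v(\sigma h-1)$. Therefore

$$\frac{z_*A'(z_*)}{A(z_*)}=-\frac{h-\sigma}{h\tau}=-\alpha,\qquad\frac{z_*B'(z_*)}{B(z_*)}=-\frac{v(\sigma h-1)}{h\tau}=-\alpha,\tag{16}$$

where we used $\alpha=v(H-1)/(h(V-1))$. Thus (14) holds with $\kappa=\sigma hz_*^{\alpha}$.

We now prove (9). If $\rho y\le z\le y$, its left side is nonpositive and its right side is nonnegative. For the other cases, note that

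$$\frac{\rho y-z}{y-z}=\rho-\frac{(1-\rho)z}{y-z}$$

is increasing in $y$ on each side of $y=z$. If $z<\rho y$, then

$$H\,\frac{\rho y-z}{y-z}\le A(z)\le\kappa z^{-\alpha}.$$

If $z>y$, then

$$\frac{z-\rho y}{z-y}\ge B(z)\ge\kappa z^{-\alpha}.$$

In each case, multiplying by $y-z$ gives (9). ◇

### B.4 Proof of Theorem 2

(i) The sets $F_\alpha$ and $F_\infty$ contain at most $2(K+M)$ skills in total. The bound follows from Lemma 1, since $\theta^{-1}\ln(2e/\theta)>2$.

(ii) Let $\delta$ be the $\alpha$-fair allocation with support $F_\alpha$, and let $z$ be as in (8). All rates are positive and the marginal utility $z_k^{-\alpha}$ is unbounded near zero, so every $z_k$ is positive. Put $\pi_k=z_k^{-\alpha}$. The first-order optimality conditions are

$$\sum_k\delta_{j,k}\pi_k\mu_{j,k}=\max_k\pi_k\mu_{j,k}\qquad\text{for every }j.$$

Fix an environment, let $s_k$ be the supplies of $\delta$ in it, and write $\bar\gamma=\bar\gamma(x,u)$. Applying (2) to full flexibility with prices $\pi$ gives

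$$\sum_k\pi_k\bar\gamma x_kw_k\le\sum_ju_j\max_k\pi_k\mu_{j,k}=\sum_k\pi_ks_k.\tag{17}$$

We can write $s_k=\nu_kw_kz_k$ with $\nu_k\in[1,S]$. Apply Lemma 3 with $y=Sx_k/\nu_k\in[1,V]$ and $z=Sz_k/\bar\gamma$, and multiply by $\bar\gamma\nu_kw_k/S$. With $d_k=\rho\bar\gamma x_kw_k$, this gives

$$H(d_k-s_k)^+-(s_k-d_k)^+\le\kappa\left(\frac{\bar\gamma}{S}\right)^{\alpha}\pi_k\,(\bar\gamma x_kw_k-s_k).$$

By (17), the right sides have nonpositive sum. Hence (7) holds with $\gamma=\rho\bar\gamma$, and Lemma 2 yields $\gamma_{F_\alpha\cup E}(x,u)\ge(1-\varepsilon)\rho\bar\gamma$. Adding skills cannot reduce the guarantee.

(iii) Condition (4) holds in the nominal environment because $F\supseteq F_\infty$.

Suppose that (5) fails in some environment, so that $\gamma_F(x,u;\Gamma)=\gamma_F(x,u)=:\gamma$ for a nonempty strict subset $\Gamma$. Let $p$ attain the minimum in (2) for $\Gamma$, and let $\Gamma'$ be its support. Put $\omega=w(\Gamma')\in(0,1)$ and $b=\beta(N_F(\Gamma'))$.

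Take an allocation on $F$ that is optimal for the whole system. Then

$$\gamma\sum_kp_kx_kw_k\le\sum_kp_ks_k\le\sum_ju_jq_j(p)=\gamma\sum_kp_kx_kw_k .$$

Both inequalities are therefore equalities. The first shows that $s_k=\gamma x_kw_k$ on $\Gamma'$. The second shows that every server in $N_F(\Gamma')$ spends all of its time in $\Gamma'$. Summing the supplies inside and outside $\Gamma'$, we get $b\le\gamma R\omega$ and $\gamma(1-\omega)\le HS(1-b)$. Hence

$$b(1-\omega)\le HV\,\omega(1-b).\tag{18}$$

Adding $b\omega\le HVb\omega$ to (18) gives $b\le HV\omega<\omega/\theta$. By (6), it follows that $b\ge1-\theta$.

Adding $(1-b)(1-\omega)\le HV(1-b)(1-\omega)$ to (18) gives $0<1-\omega\le HV(1-b)<(1-b)/\theta$. The servers outside $N_F(\Gamma')$ have total speed $1-b$ and no skills in $\Gamma'$. Applying (6) to them gives $1-\omega\ge1-\theta$.

Now (18) implies that $(1-\theta)^2\le HV\theta^2=\varepsilon\theta$. This is impossible, since $\varepsilon,\theta<1/2$. ◇

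## C Proofs for Section 6

### C.1 Proof of Proposition 1

(i) Let $\gamma_0$ be the common nominal capacity of $F$ and full flexibility. In every environment, (1) gives $\gamma_F\ge\gamma_0/R$ and $\bar\gamma\le S\gamma_0$.

(ii) Let $L=\lfloor\sqrt K\rfloor$. Set $x_k=R$ on $L$ consecutive classes, and $u_j=1$ on the $L+1$ servers trained for them. Elsewhere, set $x_k=1$ and $u_j=S$. Then $\gamma_F\le(L+1)/(LR)$, while $\bar\gamma=\sum_ju_j/\sum_kx_k\to S$. Thus $\limsup g(F)\le1/V$. The chain has nominal capacity $1=\bar\gamma$, so (i) gives the reverse inequality. ◇

### C.2 Proof of Proposition 2

We use $h$, $z_*$, $A$, and $B$ from Appendix B.3, and interpret $1/\infty$ as zero.

*Parameters.* By (16), the derivative of $\ln\bigl(rA(z_*r^{1/\alpha'})\bigr)$ with respect to $\ln r$ at $r=1$ is $1-\alpha/\alpha'\ne0$. We can therefore choose $r\in(1/h,h)$ such that

$$z_2:=z_*r^{1/\alpha'}<\rho V\qquad\text{and}\qquad rA(z_2)>A(z_*).\tag{19}$$

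Put $z_0=z_1=z_*$ and $w_1=1$. Choose $w_2>0$ so that $\Delta:=w_2(V-z_2)/r\le z_*$, and define $w_0>0$ by

$$Sw_0(z_*-1)=V-z_*+\Delta .\tag{20}$$

*The system.* There are three groups, numbered 0, 1, and 2, each with $n$ servers and $n$ classes. Within each group, servers and classes are paired, and the class paired with a server is its *home*. Classes in group $i$ have load $w_i$, and the speeds in the three groups are

$$\beta_0=w_0z_*/H,\qquad\beta_1=z_*/h,\qquad\beta_2=w_2z_2/H .$$

Let $\zeta>0$ be small. A server in group $i$ has rate $w_iz_i$ at its home. On pairs outside $E_n$, servers in group 0 have rate $(1-\zeta)H\beta_0$ at classes in group 1, and servers in group 1 have rate $(1-\zeta)rh\beta_1$ at classes in group 2. Every other rate of a server in group $i$ is $\beta_i$. Since $1<rh<H$, all rates lie in $[\beta_i,H\beta_i]$ when $\zeta$ is small.

*The fair allocation.* Give the classes in the three groups the prices $1$, $1$, and $1/r$. For each server, price times rate is then uniquely maximized at its home. The allocation that keeps all servers at home, which has levels $z_0,z_1,z_2$ in (8), is thus the unique maximizer of the priced supply.

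For finite $\alpha'$, the prices are proportional to $z_i^{-\alpha'}$, so concavity shows that this allocation is the unique maximizer of (8). For $\alpha'=\infty$, all three levels equal $z_*$, and any other allocation leaves some class below $z_*$. In both cases, $F_{\alpha'}$ consists of the home pairs.

*Capacity under $F=F_{\alpha'}\cup E_n$.* Set $x=1$ and $u=S$ in group 0, and $x=R$ and $u=1$ in groups 1 and 2. Every skill of $F$ away from home has the slow rate. Applying (2) with prices $1$, $H$, and $H$ gives $\gamma_F\le S\rho'$, where

$$\rho'=\frac{Sw_0z_*+Hz_*+Hw_2z_2}{Sw_0+HV(1+w_2)} .$$

The inequality $\rho'<\rho$ is equivalent to

$$Sw_0(z_*-\rho)<H(\rho V-z_*)+Hw_2(\rho V-z_2).$$

By (20), the left side equals $B(z_*)(V-z_*+\Delta)$. The right side equals $A(z_*)(V-z_*)+rA(z_2)\Delta$. Hence (15) and (19) give $\rho'<\rho$. Note that $\rho'$ does not depend on $\zeta$ or $n$.

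*Capacity under full flexibility.* Let each server in group 0 spend the fraction $1/z_*$ of its time at home and spread the rest evenly over group 1. Let each server in group 1 spread the fraction $\Delta/z_*$ evenly over group 2 and spend the rest at home. Servers in group 2 stay at home. If $\zeta$ were zero and $E_n$ empty, the supplies in the three groups would be $Sw_0$, $V$, and $Vw_2$, by (20). These are exactly the requirements for $\gamma=S$.

Multiply this allocation by $1-\zeta$. With the actual rates, each class receives at least $(1-\zeta)^2$ times its requirement, apart from losses on pairs of $E_n$ away from home. Each such pair is used for a fraction of time at most $1/n$, so these losses total $O(|E_n|/n)=o(n)$. The idle time can supply at least $\zeta n\beta_1$, divided among the classes in any way, and so covers the losses when $n$ is large.

Thus $\bar\gamma\ge(1-\zeta)^2S$ and $g(F)\le\rho'/(1-\zeta)^2$. It remains to fix $\zeta$ small enough that $\xi=\rho-\rho'/(1-\zeta)^2$ is positive. ◇

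### C.3 Proof of Proposition 3

In every environment, $1/R\le\bar\gamma\le HS$. Write $d_k=\bar\gamma x_k$, so that $1/R\le d_k\le HV$.

Start with $F=\emptyset$. As long as there are an environment and prices $p\in[1,H]^K$ with

$$\sum_ju_jq_j(p)<(1-\varepsilon)W,\qquad\text{where }W=\sum_kp_kd_k,\tag{21}$$

perform the following round. Choose an allocation $\delta$ that supplies exactly $d_k$ to each class and has at most $2K$ positive entries, and add its support to $F$.

*Each round yields a large matching.* Evaluate $q_j(p)$ before the new skills are added. Call a pair in the support of $\delta$ *improving* if $q_j(p)<(1-\varepsilon/2)p_k\mu_{j,k}$. We have $W=\sum_{j,k}\delta_{j,k}u_jp_k\mu_{j,k}$. By (21), the pairs that are not improving contribute at most

$$\frac{1-\varepsilon}{1-\varepsilon/2}\,W\le(1-\varepsilon/2)W .$$

The improving pairs therefore contribute at least $\varepsilon K/(2R)$. One unit of time contributes at most $SH^2$, so they carry total time at least $\varepsilon K/(2VH^2)$.

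The time at any one server or class is at most $HV$. Hence every vertex cover of the improving pairs has at least $\varepsilon K/(2V^2H^3)$ vertices. By König's theorem, these pairs contain a matching of at least that size.

Partition $[1,H]$ into $b$ intervals, each with endpoint ratio at most $(1-\varepsilon/2)^{-1/2}$, where $b$ depends only on $H$ and $\varepsilon$. Put $c'=\varepsilon/(2V^2H^3b^2)$. The matching contains $\lceil c'K\rceil$ pairs whose rates lie in one interval and whose prices lie in one interval. Keep these pairs, and label the round by the interval of their rates.

*The number of rounds is bounded.* Let $(j,k)$ and $(j',k')$ be kept pairs from one round, possibly equal. Suppose that $(j,k')$ was kept in an earlier round with the same label. Then it already belonged to $F$, so

$$q_j(p)\ge p_{k'}\mu_{j,k'}\ge(1-\varepsilon/2)\,p_k\mu_{j,k}.$$

This contradicts the fact that $(j,k)$ is improving. The matchings with a given label are therefore edge-disjoint, and each is induced in its union with the earlier ones. The process stops after at most $b\cdot\mathrm{ORS}(2K,c'K)$ rounds, each of which adds at most $2K$ skills.

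*The final structure.* Fix an environment. The largest value of $\sum_kp_ks_k$ over allocations on $F$ is $\sum_ju_jq_j(p)$. Since (21) now fails for all $p\in[1,H]^K$, the minimax theorem gives one allocation on $F$ such that

$$\sum_kp_k\bigl(s_k-(1-\varepsilon)d_k\bigr)\ge0\qquad\text{for all }p\in[1,H]^K .$$

Take $p_k=H$ where the bracket is negative, and $p_k=1$ elsewhere. This gives the hypothesis of Lemma 2 with $\gamma=(1-\varepsilon)\bar\gamma$. Dividing all rates and loads by $K$ gives the scaling of Section 5 and preserves that hypothesis. Hence $g(F\cup E)\ge(1-\varepsilon)^2$, and $E$ adds only $O(K)$ skills. ◇
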